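\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\fin}{end}
\DeclareMathOperator{\rk}{rk}

\title{Size-Independent Convergence of Max-Product Belief Propagation for Linear Programs That Need Not Be Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Shin proved that max-product belief propagation (BP) solves a linear program (LP) if every variable lies in at most two factors, the factors have an exchange property, and the LP optimum is unique and integral. One fractional coordinate voids this guarantee, and the iteration bound grows with the number $n$ of variables. We show that random noise on the weights removes both limitations. For finite-valued exchange factors of bounded arity on any graph, with Gaussian noise of any fixed variance, the expected number of variables on which BP differs from the LP optimum after $t$ iterations is $O(n/t+|\Phi|)$, where $\Phi$ is the set of fractional coordinates. This holds for worst-case initial messages, and the order is optimal. For oriented models we obtain $O(n/t)$ under arbitrarily small bounded noise, which covers bipartite $b$-matching and matroid intersection with hard constraints of bounded size.
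\end{abstract}

\section{Introduction}

Max-product belief propagation (BP) estimates a maximum-a-posteriori (MAP) assignment of a graphical model (GM) by passing messages between neighboring nodes. Many of its guarantees on graphs with cycles come from combinatorial optimization, for instance from matching \cite{BSS,BBCZ,SMW} and network flow \cite{GSW}. Park and Shin \cite{PS} found a common reason for these results. They proved that BP converges to the optimum of a linear programming (LP) relaxation under three conditions: the optimum is unique and integral (C1), each variable lies in at most two factors (C2), and the factors have an exchange property (C3). They proposed BP as a distributed solver for large LPs.

Two obstacles stand between that theorem and large inputs. First, C1 is global. A large instance with many short odd cycles can easily have some fractional coordinates, and then nothing is guaranteed for any variable. For matching, BP is known to fail on the fractional edges \cite{SMW}, and it has been observed to do well on the others \cite{BBCZ}. Second, the iteration bound in the main examples of \cite{PS} is $O(w_{\max}n^{2.5}/\rho)$, where $n$ is the number of variables and $\rho$ is the margin of the optimum. For matching and flow, smoothed analysis removes the margin but leaves a polynomial in the size \cite{BCMR}. Size-independent guarantees are known for the random assignment problem \cite{SS}, and for matching on locally tree-like graphs through correlation decay \cite{GNS,LS}. Those arguments use the independence of the branches of a tree.

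\subsection{Contribution}

Park and Shin add random noise to the weights to make the optimum unique. We show that noise also removes both obstacles.

Theorem \ref{thm:main} concerns finite-valued exchange factors of bounded arity on an arbitrary graph, and assumes nothing about tightness. If $\Phi$ is the set of fractional coordinates of the LP optimum, then BP is wrong at variable $i$ after $t$ iterations with probability at most
\[
C/t+Ce^{-c\dist(i,\Phi)},
\]
and it makes at most $C(n/t+|\Phi|)$ errors in expectation. The constants do not depend on $n$. Thus each fractional coordinate spoils only a bounded number of variables on average. These bounds concern the optimal solution itself, coordinate by coordinate, and not only its value. As a consequence, every LP in this class with bounded weights can be solved to additive error $\varepsilon n$ by a number of BP iterations independent of $n$ (Corollary \ref{cor:lift}).

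Theorem \ref{thm:main} needs noise that is occasionally large, as Gaussian noise is. Theorem \ref{thm:oriented} allows arbitrarily small bounded noise when the model has a flow-like orientation, and so applies to hard packing constraints. For bipartite matching with bounded degree and fixed uniform noise, the bound of \cite{BCMR} on the probability of non-convergence is $O(n^2/t)$. We improve it to $O(n/t)$, the order of their lower bound.

As in \cite{SMW,PS}, an error of BP produces an alternating walk. The walk has bounded total slack, like the reasonable plays of W\"astlund \cite{W}. The main new step is to show that only a bounded expected number of variables can be reached by such walks, on any graph. We compare the probability that they branch at a factor with the probability that they end there, and obtain a Gronwall inequality in the slack. The comparison blocks variables by changing their weights, a device used for monomer--dimer ground states by Krishnan and Ray \cite{KR}; see \cite{LS,KL,MD} for more on those ground states. We also use the one-variable conditioning of the isolation lemma \cite{BV}. The proof of Theorem \ref{thm:oriented} adapts the counting in Kesten's pattern theorem \cite{K} and Beck's enumeration of separated connected sets \cite{Beck}.

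\subsection{Organization}

Section \ref{sec:pre} defines the model and the algorithm. The theorems are stated in Section \ref{sec:main}, applied in Section \ref{sec:app}, and proved in Sections \ref{sec:pf1} and \ref{sec:pf2}.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphical Model}

We consider GMs on $x\in\{0,1\}^n$ of the form
\[
\Pr[X=x]\propto\exp\Big(-w\cdot x-\sum_{\alpha\in F}f_\alpha(x_\alpha)\Big),
\]
where each factor $\alpha$ is a set of variables with a cost function $f_\alpha:\{0,1\}^\alpha\to\R$. For $z\in[0,1]^\alpha$, let $\hat f_\alpha(z)$ be the least expectation of $f_\alpha$ over distributions with mean $z$. The standard LP relaxation of the MAP problem is
\begin{equation}\label{eq:lp}
\text{minimize}\quad w\cdot x+\sum_{\alpha\in F}\hat f_\alpha(x_\alpha)\qquad\text{subject to}\quad x\in[0,1]^n.
\end{equation}
If $w$ has a density, the optimum $x^*$ is almost surely unique and belongs to a fixed finite set. We put $\Phi=\{i:0<x^*_i<1\}$. Two variables are adjacent if they share a factor, and $\dist$ is the resulting graph distance. We write $y\oplus J$ for $y$ with the coordinates in $J$ flipped. From now on, probabilities refer to the random weights.

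\subsection{Max-Product Belief Propagation}

Suppose that each variable lies in exactly two factors. With messages written as negative log-ratios, the BP update is
\begin{equation}\label{eq:bp}
\mu^{t+1}_{\alpha\to i}=\min_{y:y_i=1}G(y)-\min_{y:y_i=0}G(y),\qquad
G(y)=f_\alpha(y)+\sum_{j\in\alpha\setminus i}(w_j+\mu^t_{\beta_j\to j})y_j,
\end{equation}
where $\beta_j$ is the other factor of $j$. The estimate of a variable $i$ with factors $\alpha,\beta$ is $0$, $1$ or ``?'' according as its belief $w_i+\mu^t_{\alpha\to i}+\mu^t_{\beta\to i}$ is positive, negative or zero.

Let $W_t$ be the set of variables $i$ whose estimate differs from $x^*_i$ at some time $t'\ge t$, for some initial messages in $[-1,1]$. The initial messages may depend on the weights and on $i$. Note that $\Phi\subset W_t$. Under Condition A3 below, all messages lie in $[-1,1]$ after one update, so arbitrary finite initial messages cost one more iteration.

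\section{Convergence and Correctness without Tightness}\label{sec:main}

\subsection{The Criteria}

We use the following conditions.
\begin{itemize}
\item[A1.] Each variable lies in exactly two factors, and each factor has at most $k$ variables, where $k\ge2$.
\item[A2.] For all $\alpha$, $y,z\in\{0,1\}^\alpha$ and $i$ with $y_i\ne z_i$, there is $J\subset\{j:y_j\ne z_j\}$ with $i\in J$, $|J|\le2$ and
\[
f_\alpha(y\oplus J)+f_\alpha(z\oplus J)\le f_\alpha(y)+f_\alpha(z).
\]
\item[A3.] Flipping one variable changes each $f_\alpha$ by at most $1$.
\end{itemize}
Condition A1 is C2 with bounded arity, since a variable in fewer factors can be given zero factors of its own. Condition A2 is the form of C3 for cost functions, required at all pairs of assignments. It is an exchange axiom of the kind studied in \cite{BC,M}. The constant in A3 only fixes the scale.

\begin{theorem}\label{thm:main}
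Assume A1--A3. Let the weights $w_i$ be independent, with densities at most $K$ everywhere and at least $1/K$ on $[-14,14]$. There are $C,c>0$, depending only on $k$ and $K$, such that for all $t\ge1$ and all $i$:
\begin{itemize}
\item[(a)] $\Pr[i\in W_t\mid x^*]\le C/t+Ce^{-c\dist(i,\Phi)}$;
\item[(b)] $\E[\,|W_t|\mid x^*]\le C(n/t+|\Phi|)$;
\item[(c)] $\Pr[i\in\Phi]\le Ce^{-cR}$, provided that every cycle of the factor graph through $i$ contains a variable at distance at least $R$ from $i$.
\end{itemize}
\end{theorem}

The hypothesis holds for arbitrary bounded weights plus independent Gaussian noise of any fixed positive variance. Conditionally on C1, part (b) says that all estimates are correct after $Cn/\varepsilon$ iterations with probability at least $1-\varepsilon$.

Call a model \emph{oriented} if there are signs $\chi_{\alpha i}=\pm1$, opposite at the two factors of each variable, such that $J$ in A2 can always be chosen with $|J|=1$ or $\sum_{j\in J}\chi_{\alpha j}(z_j-y_j)=0$.

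\begin{theorem}\label{thm:oriented}
Consider an oriented model satisfying A1--A3. Let the weights be independent and uniform on arbitrary intervals of length $\sigma>0$. Then $\Phi=\emptyset$ almost surely, and $\E|W_t|\le Cn/t$ with $C$ depending only on $k$ and $\sigma$.
\end{theorem}

\subsection{Remarks on Theorems \ref{thm:main} and \ref{thm:oriented}}

The order $n/t$ is optimal. Take two variables and two factors, both equal to $|y_1-y_2|$. Suppose $w_1\in[0.2,0.3]$ and $|w_1+w_2|\le1/(20t)$, an event of probability $\Omega(1/t)$ for Gaussian weights or for uniform weights on $[-1,1]$. From zero messages, the belief of the first variable at a time $s\le t+1$ is $w_1+s(w_1+w_2)$ for even $s$, and $-w_1+(s+1)(w_1+w_2)$ for odd $s$. So the estimates at times $t$ and $t+1$ differ. Now take disjoint copies.

Condition A2 cannot be dropped. Take three variables and two factors, each costing $1$ unless all three variables agree. If $w\in(-0.1,0)^3$, then $x^*=(1,1,1)$, but $\mu\equiv1$ is a fixed point with estimate $(0,0,0)$. Nor can arbitrary hard constraints be allowed. On a long cycle of hard equalities with centered Gaussian weights, $x^*$ is decided by the sign of $\sum_iw_i$, which a bounded number of iterations cannot detect.

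The constants are large: the proof of Theorem \ref{thm:main} gives $C=\exp(K^{O(k)})$. The next lemma, which follows the argument of \cite[Lemma 3]{PS}, supplies most examples.

\begin{lemma}\label{lem:convex}
If $f_\alpha(y)=\varphi(\chi_\alpha\cdot y)$ with $\varphi$ convex and $\chi_\alpha\in\{\pm1\}^\alpha$, then A2 holds at $\alpha$, with $|J|=1$ or $\sum_{j\in J}\chi_{\alpha j}(z_j-y_j)=0$.
\end{lemma}
\begin{proof}
By symmetry assume $\chi_{\alpha i}(z_i-y_i)=1$. If $\chi_\alpha\cdot y<\chi_\alpha\cdot z$, take $J=\{i\}$ and use convexity. Otherwise some $j$ has $\chi_{\alpha j}(z_j-y_j)=-1$, and $J=\{i,j\}$ preserves both values.
\end{proof}

\section{Applications of Theorems \ref{thm:main} and \ref{thm:oriented}}\label{sec:app}

\subsection{Example I: Degree, Flow and Parity Constraints}

Let the variables be the edges of a graph of maximum degree $k$, with one factor at each vertex. Replace a constraint $L_v\le\chi_v\cdot y\le U_v$ by the penalty
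\[
f_v(y)=(L_v-\chi_v\cdot y)^++(\chi_v\cdot y-U_v)^+.
\]
This gives penalized forms of the matching, edge cover, traveling salesman and flow relaxations in \cite{PS}. Lemma \ref{lem:convex} gives A2. A unit penalty for the wrong parity, as in a $T$-join, also satisfies A2: take any $J$ of size two if possible, and $J=\{i\}$ otherwise.

\begin{corollary}
For any mixture of these penalties, with bounded weights perturbed by Gaussian noise of fixed variance, $\E|W_t|=O(n/t+\E|\Phi|)$. On graphs of girth $g$ this is $O(n/t+ne^{-cg})$.
\end{corollary}

\subsection{Example II: Bipartite $b$-Matching and Matroid Intersection}

Consider two loopless matroids on $n$ elements, each a direct sum of blocks of size at most $k$. We seek a common independent set of maximum profit, using one hard factor for each block. Bipartite $b$-matching with degrees at most $k$ is a special case.

\begin{corollary}
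Let the profits be independent and uniform on subintervals of $[0,1]$ of length $\sigma$, and run BP from zero messages. The expected number of elements with a wrong estimate at some time $t'\ge t$ is at most $C(k,\sigma)n/t$.
\end{corollary}
\begin{proof}
Let $w$ be minus the profits and $f_\alpha(y)=|y|-\rk(y)$. Rank functions are M$^\natural$-concave \cite{Sh}: for $i\in Y\setminus Z$, the sum $\rk Y+\rk Z$ is at most $\rk(Y-i)+\rk(Z+i)$, or at most $\rk(Y-i+j)+\rk(Z+i-j)$ for some $j\in Z\setminus Y$. So A1--A3 hold, and the model is oriented by $\chi=1$ on one matroid and $\chi=-1$ on the other.

All messages are nonnegative and $w_j>-1$ almost surely. A dependent set has a circuit containing an element other than $i$, and deleting that element lowers $G$ in \eqref{eq:bp}. Hence the penalized and hard models have the same messages. By the same deletion they have the same optimum. Apply Theorem \ref{thm:oriented}.
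\end{proof}

\subsection{Example III: Arbitrary Weights and Fractional Solutions}

Fractional solutions are obtained in \cite{PS,BBCZ} by duplicating variables. We use a random $N$-fold cover. Take $N$ copies of each factor. For each variable, join the copies of its two factors by an independent uniform perfect matching, whose edges are the copies of the variable.

\begin{corollary}\label{cor:lift}
For all $k$ and $\varepsilon>0$ there are $N$ and $t$ with the following property. Take any model satisfying A1--A3 and any $w\in[-1,1]^n$. Run $t$ iterations of BP on a random $N$-fold cover with suitably perturbed weights, and average the estimates over the copies of each variable, reading ``?'' as $0$. The expected objective of the result in \eqref{eq:lp} is within $\varepsilon n$ of the optimum.
\end{corollary}
\begin{proof}
Draw the weight of each copy of $i$ uniformly from $[-14,14]$ with probability $\eta$, and from $[w_i-\eta,w_i+\eta]$ otherwise. The expected perturbation is at most $16\eta$, and Theorem \ref{thm:main} applies with $K=28/\eta$. A solution of \eqref{eq:lp} lifts to the cover with $N$ times its objective. Conversely, by convexity, the average of a solution on the cover has at most $1/N$ times its objective. The unperturbed objective is $3$-Lipschitz in each coordinate. So the expected gap is at most $32\eta n+3\E|W_t|/N$.

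The radius-$R$ neighborhood of a given copy contains a cycle with probability $O_{k,R}(1/N)$. By parts (b) and (c), $\E|W_t|/N\le Cn(1/t+e^{-cR}+O_{k,R}(1/N))$. Choose $\eta$, then $R$ and $t$, then $N$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:pf1}

Constants $C,c>0$ depend only on $k,K$ and may change from line to line. By LP duality, $x$ is optimal if and only if it has a \emph{certificate}. This is a family of vectors $\lambda_\alpha\in\R^\alpha$ with $\lambda_{\alpha i}+\lambda_{\beta i}=w_i$ for the two factors of each $i$, such that each $x_\alpha$ is a convex combination of minimizers of $f_\alpha(y)+\lambda_\alpha\cdot y$. Let $Z_\alpha$ be the union of the supports of the distributions attaining $\hat f_\alpha(x_\alpha)$. For any certificate, all elements of $Z_\alpha$ are minimizers.

We begin with a version of the familiar half-integrality of such LPs (compare \cite{BC}).

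\begin{lemma}\label{lem:structure}
Let $x$ be the unique optimum, with fractional set $\Phi$. Each $\Phi\cap\alpha$ splits into pairs, and $Z_\alpha$ is obtained from any of its elements by flipping arbitrary collections of pairs. The pairs link $\Phi$ into disjoint cycles, on which $x_i=1/2$. The entries $\lambda_{\alpha i}$, $i\in\Phi$, of a certificate are determined by $x$ and $w_\Phi$. In an oriented model $\Phi=\emptyset$.
\end{lemma}

Fix $x^*=x$ and $w_\Phi$. Define a function of the integral variables of $\alpha$ by
\[
g_\alpha(y_{\alpha\setminus\Phi})=\min_{y_{\alpha\cap\Phi}}\Big(f_\alpha(y)+\sum_{j\in\alpha\cap\Phi}\lambda_{\alpha j}y_j\Big).
\]
It satisfies A3. It also satisfies A2, as one sees by applying A2 to two minimizing extensions.

A \emph{node} $a$ is a variable $i\notin\Phi$ directed from one of its factors, $\tail(a)$, to the other, $\head(a)$. Its reverse is $\bar a$, and its weight is $r(a)=r_i=(1-2x_i)w_i$. There is a \emph{step} from $a$ to $b$ if $\head(a)=\tail(b)=\alpha$ and their variables $i,j$ differ. The cost of this step and the cost of stopping at $a$ are
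\[
c(a,b)=g_\alpha(x\oplus\{i,j\})-g_\alpha(x)\in[-2,2],\qquad
c(a)=g_\alpha(x\oplus\{i\})-g_\alpha(x)\in[-1,1].
\]
The cost of a walk $P=(a_0,\dots,a_\ell)$ is the sum of its node weights and step costs. Its \emph{complete cost} is $c(\bar a_0)+\cost(P)+c(a_\ell)$. For a closed walk, the repeated end node is counted once. All these costs are invariant under reversal. Let $\Omega$ be the set of $r$ for which every complete cost, and the cost of every closed walk, is positive. Raising coordinates preserves membership in $\Omega$.

\begin{lemma}\label{lem:omega}
Given $x^*=x$ and $w_\Phi$, the law of $r$ is its product law conditioned on $\Omega$.
\end{lemma}

For $r\in\Omega$, let $d(a)$ be the least value of $\cost(P)+c(a_\ell)$ over walks starting at $a$. Then
\begin{equation}\label{eq:bellman}
d(a)=r(a)+m(a),\qquad m(a)=\min\Big\{c(a),\ \min_b\big(c(a,b)+d(b)\big)\Big\}.
\end{equation}
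We have $d(a)>-c(\bar a)\ge-1$, and hence $-3<m(a)\le1$. The \emph{slack} of a step is $c(a,b)+d(b)-m(a)\ge0$, and the step is \emph{tight} if its slack is zero. Summing along a walk gives
\begin{equation}\label{eq:slack}
\slack(P)=\cost(P)+m(a_\ell)-d(a_0).
\end{equation}
The slack of a closed walk equals its cost.

Call $j$ \emph{heavy} if $r_j>6$. No tight step leads to a node of a heavy variable. Moreover, for any $r$, deleting a heavy node from a walk or a closed walk, and charging complete costs to the remaining pieces, strictly lowers the complete or closed cost. Hence
\begin{equation}\label{eq:heavy}
\text{membership in $\Omega$ can be tested on walks without heavy variables.}
\end{equation}

For $i,j\notin\Phi$, write $i\sim j$ if $i=j$, or if some walk $P$ from a node of $i$ to a node of $j$ has neither variable in its interior and satisfies $\cost(P)-r_i-r_j\le4$. This relation is symmetric and does not depend on $r_i$ or $r_j$. Put $N(i)=\{j:i\sim j\}$. Applying \eqref{eq:slack} to a subwalk shows that a walk from $i$ with slack less than $2$ stays in $N(i)$. The key estimate is the following.

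\begin{lemma}\label{lem:key}
For every $i\notin\Phi$ and $R\ge0$,
\[
\sum_{j:\dist(i,j)\ge R}\Pr[i\sim j\mid x^*,w_\Phi]\le Ce^{-cR}.
\]
\end{lemma}

These three lemmas are proved in Sections \ref{sec:lp} and \ref{sec:key}. The next one relates walks to BP.

\begin{lemma}\label{lem:bp}
If $r\in\Omega$ and $i\in W_t\setminus\Phi$, then one of the following holds:
\begin{itemize}
\item[(i)] $N(i)$ contains a variable adjacent to $\Phi$;
\item[(ii)] $|N(i)|\ge t/4$;
\item[(iii)] for some $\ell$, a closed walk with $\ell$ nodes, all distinct, lies in $N(i)$ and costs less than $\min(2,4\ell/t)$.
\end{itemize}
\end{lemma}
\begin{proof}
By restarting BP we may assume that the error occurs at time $t$. For a node $a$ with variable $j$, put $\mu^s(a)=(1-2x_j)\mu^s_{\head(a)\to j}$. Suppose $\alpha=\head(a)$ has no fractional variable. Let $y$ minimize $G$ in \eqref{eq:bp} subject to $y_j\ne x_j$, and take $J\ni j$ from A2 for $y$ and $x_\alpha$. Then
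\[
\mu^{s+1}(a)\ge G(y)-G(y\oplus J)\ge G(x_\alpha\oplus J)-G(x_\alpha).
\]
The right side is $c(a)$, or $c(a,b)+r(b)+\mu^s(b)$ for a step $(a,b)$. So the deficit $\Delta^s(a)=m(a)-\mu^s(a)$ satisfies
\[
\Delta^{s+1}(a)\le\max\Big\{0,\ \max_b\big(\Delta^s(b)-\slack(a,b)\big)\Big\}.
\]
All deficits are at most $2$.

If $u,\bar u$ are the nodes of $i$, then $r_i+m(u)+m(\bar u)$ is a complete cost, hence positive. An error therefore forces a positive deficit at $u$ or $\bar u$ at time $t$. Iterating the inequality gives a walk from $i$ with slack less than $2$ that either enters a factor meeting $\Phi$ or has $t$ steps. The first case gives (i). In the second, erase loops as they appear. If (ii) fails, fewer than $t/2$ steps remain. The erased loops then have total length more than $t/2$ and total cost less than $2$, which gives (iii).
\end{proof}

\paragraph{Parts (a) and (b).}
We condition on $x^*$ and $w_\Phi$. By Lemma \ref{lem:key}, case (i) has probability at most $Ce^{-c\dist(i,\Phi)}$. At most $2k|\Phi|$ variables are adjacent to $\Phi$, so by the symmetry of $\sim$ the expected number of $i$ in case (i) is at most $C|\Phi|$. Case (ii) has probability at most $C/t$ by Markov's inequality.

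For case (iii), let $\theta_j$ be the infimum of the values of $r_j$ for which $r\in\Omega$, the other weights being fixed. By \eqref{eq:heavy}, $\theta_j\le6$. So, given the other weights and $\Omega$, the probability that $r_j-\theta_j\le\eta$ is at most $K^2\eta$. Every closed walk through $j$ costs at least $r_j-\theta_j$.

Suppose (iii) holds with $2^q\le\ell<2^{q+1}$. The closed walk has at least $2^{q-1}$ variables, and at least $2^{q-2}$ of them are at distance at least $R_q=\lfloor(q-2)^+/\log_2(2k)\rfloor$ from $i$. Each such $j$ satisfies $i\sim j$ and $r_j-\theta_j\le2^{q+3}/t$. Since $i\sim j$ does not depend on $r_j$, Markov's inequality bounds the probability by
\[
2^{2-q}\cdot K^2\,\frac{2^{q+3}}t\cdot Ce^{-cR_q}.
\]
The sum over $q$ is at most $C/t$. This proves (a) and (b).

\paragraph{Part (c).}
Fix a factor $\alpha\ni i$. Call the weights outside $\alpha$ \emph{exceptional} if, for some $w_\alpha$, the optimum $x$ is unique and $x_i=1/2$. Then $\Pr[i\in\Phi]\le\Pr[\text{exceptional}]$. Take such an $x$ and a certificate $\lambda$. The fractional cycle through $i$ contains a variable $j$ with $\dist(i,j)\ge R$.

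Cut all fractional cycles at $\alpha$, and give each resulting path $0/1$ values consistent with its pairs. Call the result $x'$. By Lemma \ref{lem:structure}, $x'_\beta$ is a convex combination of elements of $Z_\beta$ for all $\beta\ne\alpha$. So $\lambda$ shows that $x'$ is optimal among vectors that agree with it on $\alpha$. Now redraw $w_\alpha$. With probability at least $K^{-k}$, we have $(1-2x'_l)w_l\in[7,8]$ for all $l\in\alpha$. Each $\hat f_\beta$ is $1$-Lipschitz in each coordinate, so the optimum then agrees with $x'$ on $\alpha$, and almost surely equals $x'$. It has a certificate that agrees with $\lambda$ at the factors other than $\alpha$.

The path containing $j$ gives a walk $P$ for $x'$ from some $l\in\alpha$ to $j$. Put $\tilde\lambda_{\beta p}=(1-2x'_p)\lambda_{\beta p}$. Flipping a pair $\{p,q\}$ at $\beta$ leads to another minimizer, so this step costs $-\tilde\lambda_{\beta p}-\tilde\lambda_{\beta q}$. Also $|\lambda_{\beta p}|\le1$ by A3, since both values of $y_p$ occur in minimizers. The costs telescope, so either $l=j$ or $\cost(P)-r_l-r_j\le2$. Thus $l\sim j$, and Lemma \ref{lem:key} gives $K^{-k}\Pr[\text{exceptional}]\le kCe^{-c(R-1)}$. This proves Theorem \ref{thm:main}.

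\subsection{Proof of Lemmas \ref{lem:structure} and \ref{lem:omega}}\label{sec:lp}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Some distribution attaining $\hat f_\alpha(x_\alpha)$ has support $Z_\alpha$. For $y,z\in Z_\alpha$ and $J$ as in A2, moving a little mass from $y,z$ to $y\oplus J,z\oplus J$ preserves the mean and does not raise the cost. Hence $y\oplus J\in Z_\alpha$.

Let $L_\alpha\subset\R^{\Phi\cap\alpha}$ be spanned by the differences of elements of $Z_\alpha$. Each coordinate of $\Phi\cap\alpha$ lies in the support of a difference with at most two nonzero entries. Therefore $\dim L_\alpha\ge|\Phi\cap\alpha|/2$, with equality only if $L_\alpha$ is spanned by differences supported on disjoint pairs.

If $v\in\R^\Phi$ has $v_\alpha\in L_\alpha$ for all $\alpha$, then the objective is affine near $x$ along $v$. By uniqueness $v=0$. So the projection map $\R^\Phi\to\bigoplus_\alpha L_\alpha^\perp$ is injective. Its target has dimension at most $\sum_\alpha|\Phi\cap\alpha|/2=|\Phi|$. Hence it is bijective and equality holds for every $\alpha$. The exchange above can now only flip a whole pair, and it can flip any pair of any $y\in Z_\alpha$. This gives the description of $Z_\alpha$.

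Each fractional variable lies in two pairs, so the pairs form cycles. A pair imposes $x_p=x_q$ or $x_p=1-x_q$. Around a cycle these relations must compose to $x_p=1-x_p$, as otherwise the cycle supports a nonzero $v$. In an oriented model a unit flow around a cycle would be such a $v$, so there are no cycles.

Finally, take two certificates of $x$ with the same $w_\Phi$. Their difference on $\Phi$ is an element of $\bigoplus_\alpha L_\alpha^\perp$ whose components sum to zero. Summation is the adjoint of the bijection above, so the difference vanishes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:omega}]
Given $w_\Phi$, the vector $x$ is optimal if and only if the remaining entries of $\lambda$ can be chosen so that $x$ minimizes each $g_\alpha(y)+\lambda_\alpha\cdot y$. By A2, applied to $x$ and a minimizer closest to it, it suffices to compare $x$ with its flips in one or two coordinates. For a node $a$ with variable $i$, put $\lambda(a)=(1-2x_i)\lambda_{\head(a),i}$. The requirements become
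\[
\lambda(a)+\lambda(\bar a)=r(a),\qquad c(a)+\lambda(a)\ge0,\qquad c(a,b)+\lambda(a)+\lambda(\bar b)\ge0.
\]
Summing them shows that all complete and closed costs are nonnegative. Almost surely none is zero, so $r\in\Omega$. Conversely, for $r\in\Omega$ put $\lambda(a)=(d(\bar a)-m(a))/2$. The equation holds by \eqref{eq:bellman}. The first inequality is the average of $c(a)-m(a)\ge0$ and $c(a)+d(\bar a)>0$. The left side of the second is the average of the slacks of $(a,b)$ and $(\bar b,\bar a)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:key}

From any node, follow the minimum in \eqref{eq:bellman} until stopping is chosen, breaking ties by a fixed rule. This \emph{optimal continuation} is finite, because closed walks have positive slack. Let $\fin(a)$ be the head of its last node. The function $\fin$ is constant along the continuation.

Fix a node $u$ of $i$. Let $S(a)$ be the least slack of a walk from $u$ to $a$. For $0\le s\le10$, put
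\[
T(s)=\{\fin(a):S(a)\le s\}.
\]
Let $V_\beta(s)$ be the event that some node $a$ with head $\beta$ has $S(a)\le s$. Let $B_\beta(s)$ be the event that there are $\alpha\in T(s)$ and a walk $(u,\dots,a,o)$ such that
\begin{itemize}
\item $\head(a)=\beta$, and $o$ is the only node of the walk with $\fin(o)=\alpha$;
\item the walk has the least slack among all walks from $u$ to nodes with end $\alpha$.
\end{itemize}
We then say that $\alpha$ \emph{branches off at} $\beta$. Every $\alpha\in T(s)$ other than $\fin(u)$ branches off somewhere. At most $k$ of them branch off at a given factor, since $o$ determines $\alpha$.

Fix a factor $\beta\not\ni i$ and the weights outside $\beta$, such that $r\in\Omega$ for some $r_\beta$. Let $Q$ be the product law of $r_\beta$. Let $H$ be the least value of $\cost(P)+c(a_\ell)$ over walks from $u$ with no variable in $\beta$. Then $d(u)\le H$.

The first variable of $\beta$ on a walk from $u$ is always directed into $\beta$. For each node $e$ that can occur in this way, let $D_e$ be the least value of $\cost(P)-r(e)$ over walks from $u$ to $e$ with no other node whose variable is in $\beta$. Define
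\[
h_e=H-D_e,\qquad b_e=\inf\{d(e):r_\beta\text{ such that }r\in\Omega\},\qquad I_e(s)=(h_e+s-b_e)^+.
\]
These numbers do not depend on $r_\beta$. We have $b_e\ge-1$. Also $h_e\le3$, since a walk can stop just before $e$.

\begin{claim}\label{cl:end}
For each $e$, $\ Q[\Omega,\ \beta\in T(s)]\ge K^{-k}I_e(s)$.
\end{claim}
\begin{proof}
Take $z\in(b_e,h_e+s)$ and set $r(e)=z-c(e)\in(-2,14)$. Give the other integral variables of $\beta$ weights in $[7,8]$. These choices have probability at least $K^{-k}I_e(s)$.

We check that $r\in\Omega$. Choose $r^\circ\in\Omega$ with the same outside weights and $d^\circ(e)<z$. By \eqref{eq:heavy}, we need only consider walks without heavy variables, and these make no step through $\beta$. If such a walk has no variable in $\beta$, it costs the same under $r$ and $r^\circ$. Otherwise it is not closed, and it meets $\beta$ only by ending with $e$ or starting with $\bar e$. Each such end contributes $z$ to its complete cost. Extend it there by the optimal continuation of $e$ under $r^\circ$, or by the reverse of that continuation. This replaces $z$ by the smaller number $d^\circ(e)$ and gives a complete cost under $r^\circ$, which is positive.

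Under $r$, optimal continuations never step to heavy variables. So $\fin(e)=\beta$, $d(e)=z$ and $d(u)=\min(H,D_e+z)$. By \eqref{eq:slack}, $S(e)\le(z-h_e)^+\le s$.
\end{proof}

\begin{claim}\label{cl:visit}
$Q[\Omega,\ V_\beta(s)]\le K\sum_eI_e(s)$.
\end{claim}
\begin{proof}
Let $e$ be the first node entering $\beta$ on a walk of slack at most $s$. By \eqref{eq:slack}, $D_e+d(e)-H\le s$, so $d(e)\in[b_e,h_e+s]$. On $\Omega$, $d(e)$ increases with $r(e)$ at rate at least one.
\end{proof}

\begin{claim}\label{cl:branch}
$Q[\Omega,\ B_\beta(s)]\le C\sum_e\int_0^sI_e(s')\,ds'$.
\end{claim}
\begin{proof}
Take $\alpha$ and $(u,\dots,a,o)$ from the definition of $B_\beta(s)$, and let $e$ be the first node of the walk that enters $\beta$. Let $P_0$ be the part from $e$ to $a$. Let $P_1$ be the optimal continuation after $a$, without $a$ and possibly empty. Let $P_2$ be the optimal continuation from $o$, including $o$. For $q=1,2$, let $Y_q$ be the cost of $P_0P_q$ plus the cost of stopping at its end. Then $Y_2-Y_1=\slack(a,o)$, and
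\[
Y_1\ge d(e)\ge b_e,\qquad 0\le Y_2-Y_1\le s,\qquad D_e+Y_2-H\le s.
\]
These inequalities confine $(Y_1,Y_2)$ to a region of area $\int_0^sI_e(s')\,ds'$.

Let $n_q$ be the vector counting how often $P_q$ uses each variable of $\beta$. Each $P_q$ is cheapest among walks with its prescribed start and destination, the destination being free for $q=1,2$. So it repeats no node, and $n_q$ has entries in $\{0,1,2\}$. Its cost is $n_q\cdot r_\beta$ plus a constant. That constant is the least possible for the given $n_q$, so it is determined by $e,a,o,n_q$ and the outside weights. Hence, for each $e$, the pair $(Y_1,Y_2)$ is given by one of at most $k^227^k$ affine maps of $r_\beta$, with integer rows $n_0+n_1$ and $n_0+n_2$.

If the rows are linearly independent, some $2\times2$ minor has absolute value at least one. The image of $Q$ then has density at most $K^2$, and the claim follows. It remains to prove independence.

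The nodes of $P_2$ have end $\alpha$, and those of $P_0$ and $P_1$ do not. So $P_2$ shares no node with $P_0$ or $P_1$. Suppose $n_0+n_1=\kappa(n_0+n_2)$, necessarily with $\kappa>0$. Then $n_1-n_2=(\kappa-1)(n_0+n_2)$.

If $\kappa>1$, then $n_1>n_2\ge1$ at the variable of $o$. So $P_1$ contains both $o$ and $\bar o$, which is impossible.

If $\kappa=1$, then $P_1$ and $P_2$ use the same variables of $\beta$, once each and in opposite directions. Together they leave $\beta$ as often as they enter it. Each starts from $\beta$, so each leaves at least as often as it enters, with equality only if it ends there. Hence $\fin(a)=\beta=\alpha$, which is impossible.

If $\kappa<1$, then $n_2>n_1$ at the variables of $a$ and $o$. The first inequality gives $\bar a\in P_2$. The second gives $n_1=0$ at the variable of $o$, since otherwise $P_1$ and $P_2$ would share a node. As $n_0+n_1>0$ there, we get $\bar o\in P_0$. So the walk from $u$ to the last node of $P_2$ has the form
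\[
(u,\dots,\bar o,\dots,a,o,\dots,\bar a,\dots).
\]
Replace the segment from $\bar o$ to $o$ by its reverse, which also runs from $\bar o$ to $o$ and has the same cost. The new walk contains $\bar a$ twice. Removing the closed walk between the two copies gives a walk of smaller slack to a node with end $\alpha$. This contradicts the definition of $B_\beta(s)$.
\end{proof}

We combine the claims, integrate over the outside weights and divide by the probability of $\Omega$. Conditionally on $x^*$ and $w_\Phi$, every $\beta\not\ni i$ satisfies
\begin{equation}\label{eq:compare}
\Pr[V_\beta(s)]\le C\Pr[\beta\in T(s)],\qquad
\Pr[B_\beta(s)]\le C\int_0^s\Pr[\beta\in T(s')]\,ds'.
\end{equation}
View the factors as the vertices of a graph whose edges are the variables. The \emph{level} of a factor is its distance from the two factors of $i$. For $R\ge1$, let $\nu_R(s)$ be the expected number of elements of $T(s)$ of level at least $R$.

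Each such element either branches off at level at least $R$, or equals $\fin(b)$ for a node $b$ with $S(b)\le s$ whose head has level exactly $R$. Indeed, if the first alternative fails, the optimal continuation from $o$, or from $u$, crosses level $R$. By \eqref{eq:compare},
\[
\nu_R(s)\le C\big(\nu_R(10)-\nu_{R+1}(10)\big)+C\int_0^s\nu_R(s')\,ds'.
\]
Gronwall's inequality gives $\nu_R(10)\le C'(\nu_R(10)-\nu_{R+1}(10))$ with $C'=Ce^{10C}$. There are at most $2k$ factors of level one, so
\[
\nu_1(10)\le2kC',\qquad \nu_{R+1}(10)\le(1-1/C')\,\nu_R(10).
\]
By \eqref{eq:compare} again, the sum of $\Pr[V_\beta(10)]$ over factors of level at least $R$ is at most $Ce^{-cR}$.

Finally, suppose $i\sim j$ and $j\ne i$. Delete the last node of the defining walk. By \eqref{eq:slack}, the rest has slack at most $4+2+1+3=10$. So $V_\beta(10)$ holds for one of the two choices of $u$ and some $\beta\ni j$. This factor has level at least $\dist(i,j)-1$, and Lemma \ref{lem:key} follows.

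\section{Proof of Theorem \ref{thm:oriented}}\label{sec:pf2}

Constants now depend on $k$ and $\sigma$. By Lemma \ref{lem:structure}, $\Phi=\emptyset$. Call a node with variable $i$ and head $\alpha$ \emph{forward} if $\chi_{\alpha i}(1-2x_i)=1$, and \emph{backward} otherwise. We keep only the steps between nodes of the same kind. The proofs of Lemmas \ref{lem:omega} and \ref{lem:bp} are unchanged, because oriented exchanges use only these steps. Let $X_\ell$ be the number of walks from the forward node of $i$ that have $\ell$ steps, no repeated node, and slack at most $10$.

\begin{lemma}\label{lem:small}
$\E X_\ell^2\le Ce^{-c\ell}$.
\end{lemma}

Negating $\chi$ gives the same bound for backward nodes. The last paragraph of Section \ref{sec:key} and Minkowski's inequality then give $\E|N(i)|^2\le C$, for every placement of the intervals.

In case (iii) of Lemma \ref{lem:bp}, let $j$ be any variable of the closed walk. That walk has slack less than $2$, so it lies in $N(j)$ and $\ell\le2|N(j)|$. Also $i\in N(j)$. With $\theta_j$ as before,
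\[
|W_t|\le\sum_i\mathbf 1\big[|N(i)|\ge t/4\big]+\sum_j|N(j)|\,\mathbf 1\big[r_j-\theta_j\le8|N(j)|/t\big].
\]
The first sum has expectation at most $Cn/t$. For the second, fix all weights except $w_j$. Almost surely the optimum is one of two vectors, the best with $x_j=0$ or the best with $x_j=1$. For each of them, $\theta_j$ and $N(j)$ do not depend on $w_j$. Call the two sets $N^0(j)$ and $N^1(j)$. The $j$-th term has conditional expectation at most
\[
\frac8{\sigma t}\big(|N^0(j)|^2+|N^1(j)|^2\big).
\]
These sets equal $N(j)$ in the models where the interval of $w_j$ is moved above $2$ or below $-2$. So their second moments are bounded, which proves Theorem \ref{thm:oriented}.

\subsection{Proof of Lemma \ref{lem:small}}

We use only forward nodes, one for each variable. Distances between factors are taken in the graph whose edges are the variables. We may assume that $\ell$ is large.

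For fixed $x$, we use $d$ as coordinates. Any vector $d$ defines $m$ and $r$ through \eqref{eq:bellman}, and hence defines slacks. By \eqref{eq:slack}, the map $d\mapsto r$ is a bijection from
\[
\mathcal D=\{d:\ d(a)>-c(\bar a)\text{ for all }a,\text{ and no closed walk is tight}\}
\]
onto $\Omega$. It is piecewise affine. Since tight steps form no cycle, its derivative is triangular with unit diagonal in a suitable order, so it preserves volume. The same holds for coordinates that use $d$ on some nodes and $r$ on the others. The sets of weights $w$ belonging to different $x$ are disjoint.

Call a factor \emph{$\delta$-tied} if, at some node entering it, two terms of the minimum in \eqref{eq:bellman} are within $\delta$ of the minimum.

\begin{claim}\label{cl:tie}
Any $p$ given factors are all $\delta$-tied with probability at most $(C\delta)^p$.
\end{claim}
\begin{proof}
Add $5+\zeta_b$ to $d(b)$ for each node $b$ leaving one of these factors, with the $\zeta_b$ independent and uniform on $[0,1]$. Steps through these factors are no longer tight, and other slacks are unchanged. So the new vector lies in $\mathcal D$. At most $kp$ weights change, each by at most $10$. The new weights therefore lie in a box whose volume is at most $C^p$ times that of the original box. Given the new vector, the set of $\zeta$ for which the old one was tied at all $p$ factors has measure at most $(C\delta)^p$. Apply Fubini's theorem and sum over $x$.
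\end{proof}

In particular, the minima in \eqref{eq:bellman} are almost surely unique.

Call a variable \emph{extreme} if its weight is within $\xi\sigma$ of an end of its interval. Fix an even $R\ge10/(\xi\sigma)$. Call a factor \emph{good} if every self-avoiding path of $R$ variables from it has at most $R/2$ extreme ones. Let $M$ bound both the number of factors and the number of variables meeting a ball of radius $3R$.

\begin{claim}\label{cl:good}
If $\xi$ is small in terms of $k$, then outside an event of probability $Ce^{-c\ell}$, every walk counted by $X_\ell$ visits at least $\ell/(2M)$ good factors at mutual distances more than $3R$.
\end{claim}
\begin{proof}
Among the heads of its nodes, take a maximal set with mutual distances more than $3R$ that contains the first head. Its size $p$ is at least $\ell/M$. It is connected when factors within distance $6R+1$ are joined, so there are at most $2(ek^{7R})^p$ possible sets of size $p$. Its elements fail to be good independently, each with probability at most $(2k\sqrt{2\xi})^R$. The probability that half the elements of some such set are not good is thus at most
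\[
2(2ek^{7R})^p(2k\sqrt{2\xi})^{Rp/2}.
\]
For small $\xi$ this is at most $2^{1-p}$, whatever the value of $R\ge2$. Sum over $p\ge\ell/M$.
\end{proof}

A \emph{pattern} specifies some of the times $1,\dots,\ell$ and, for each, one of $k$ indices for the next variable. It generates a walk from the forward node of $i$. At specified times this walk takes the indicated step. At other times it takes the first tight step in a fixed order. It \emph{dies} if the required step does not exist. Almost surely, every walk is generated by the pattern of its non-tight steps.

\begin{claim}\label{cl:pattern}
Fix a pattern with at most $\ell/(16M^2)$ specified times. The probability that it generates a walk counted by $X_\ell$, and that the conclusion of Claim \ref{cl:good} holds, is at most $2e^{-c\ell}$.
\end{claim}
\begin{proof}
Call this event $\mathcal E$. On $\mathcal E$, choose good factors as in Claim \ref{cl:good} by a fixed rule. Discard one if the walk is within distance $R$ of it when a specified time or the final time is at most $M+1$ steps ahead. For large $\ell$, at least $\ell/(4M)$ remain. We call them \emph{centers}.

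\emph{Modifying the weights.} Put $\eta(a)=0$ if the variable of $a$ is extreme, and $\eta(a)=\xi\sigma$ otherwise. For a center $z$, let $\rho_z(\beta)$ be the least number of non-extreme variables on a path from $z$ to $\beta$. For a set $A$ of centers, put
\[
\psi(\beta)=\xi\sigma\sum_{z\in A}(R/2-\rho_z(\beta))^+.
\]
Then $\psi\ge5$ on $A$, $\psi=0$ at distance at least $R$ from $A$, and $|\psi(\head a)-\psi(\tail a)|\le\eta(a)$. Define $d'$ by
\begin{equation}\label{eq:ramp}
d'(a)=\min\{d(a)+\psi(\tail a),\ r(a)+\eta(a)+m'(a)\},
\end{equation}
where $m'$ is computed from $d'$. This is a shortest-path equation with positive cycles, so it has a unique solution. The solution satisfies $d(a)\le d'(a)\le d(a)+\psi(\tail a)$, and hence $m'(a)\le m(a)+\psi(\head a)$. It differs from $d$ only in the balls of radius $R$ around $A$, and is determined separately in each.

Call $a$ \emph{capped} if $d'(a)<d(a)+\psi(\tail a)$. We use two facts about a step $(a,b)$ that is tight for $d'$, with $b$ not capped. We have
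\[
m(a)+\psi(\head a)\le c(a,b)+d(b)+\psi(\head a)=m'(a)\le m(a)+\psi(\head a).
\]
First, the step is therefore tight for $d$. Second, the last term in \eqref{eq:ramp} is at least the first, so $a$ is not capped.

A closed walk that is tight for $d'$ is thus entirely uncapped or entirely capped. In the first case it is tight for $d$. In the second, the weights $r'=d'-m'$ equal $r+\eta$ on it, so its cost is positive. Both are impossible, and $d'\in\mathcal D$. By \eqref{eq:ramp} and the bound on $m'$, we have $|r'-r|\le\eta$. So the new weights lie in the original box. Once the combinatorial data are fixed, the map is a translation in the coordinates that use $r$ on capped nodes and $d$ elsewhere. Hence it preserves volume on each of finitely many pieces.

\emph{Counting preimages.} Suppose $A\ne\emptyset$, and run the pattern with $d'$. By the first fact, the walk follows the original one until it dies or steps to a capped node. This happens in a ball around $A$. It happens at the latest on entering a center in $A$, because there a step to an uncapped node has $c(a,b)+d'(b)>2>c(a)$. By the second fact, the walk then remains on capped nodes. So it dies in that ball within $M$ steps, before any specified time.

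The new weights determine $x$ and $d'$. They therefore determine some $z\in A$ up to $M$ choices. Specify also the extreme variables, the capped nodes and the original minimizers of \eqref{eq:bellman} in its ball. These data recover $d$ in the ball: subtract $\psi$ at uncapped nodes, and use $r=r'-\eta$ and \eqref{eq:bellman} at capped ones. We obtain the modification for $A\setminus\{z\}$ and can repeat. So, for a constant $C_0$, each point of the box has at most $C_0^q$ preimages $(w,A)$ with $|A|=q$.

Give each $A$ the weight $(2C_0)^{-|A|}$, sum over $A$ and integrate over $\mathcal E$. This gives
\[
\Pr[\mathcal E]\,\Big(1+\frac1{2C_0}\Big)^{\ell/(4M)}\le\sum_{q\ge0}2^{-q}=2.\qedhere
\]
\end{proof}

We can now finish. Let $\varepsilon>0$ be small. By Claim \ref{cl:tie}, the probability that some walk of $\ell$ steps from $i$ passes through $\varepsilon\ell$ distinct $\delta$-tied factors is at most $2(2k)^\ell(C\delta)^{\varepsilon\ell}$. Choose $\delta$ so that this is at most $k^{-3\ell}$.

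Outside this event, a walk counted by $X_\ell$ has at most $k\varepsilon\ell$ steps with slack in $(0,\delta]$ and at most $10/\delta$ steps with larger slack. For large $\ell$, its pattern has at most $2k\varepsilon\ell$ specified times. The number of such patterns is at most $e^{h\ell}$, where $h\to0$ as $\varepsilon\to0$. Since $X_\ell\le k^\ell$ always, Claims \ref{cl:good} and \ref{cl:pattern} give
\[
\E X_\ell^2\le k^{-\ell}+e^{2h\ell}\big(Ce^{-c\ell}+2e^{h\ell}e^{-c\ell}\big).
\]
Here $c$ does not depend on $\varepsilon$. Taking $\varepsilon$ small enough that $3h<c$ proves Lemma \ref{lem:small}.

\section{Conclusion}

For exchange factors with noisy weights, BP does not need the LP to be tight everywhere. Its errors are either close to fractional coordinates or disappear at the optimal rate $1/t$, independently of the size of the model. Two questions are left open. We do not know whether Theorem \ref{thm:main}(b), averaged over $x^*$, holds for arbitrarily small bounded noise without an orientation. This would cover hard matching constraints on non-bipartite graphs directly. We also do not know the true dependence of the constants on the arity and the noise level.

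\end{document}
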